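\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Limits on Low-Rank Friction in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R-iKFAD is a momentum optimiser whose friction is a rank-1 matrix computed from past momenta. Rajpal and Leimkuhler recommend running it without linear damping, and prove that its continuous-time model then converges on strongly convex $C^2$ objectives. We show that this guarantee does not pass to their algorithm, even with exact gradients. There is a single scalar $C^2$ objective, with condition number as close to one as desired, on which every choice of the remaining hyperparameters fails from an interval of starting points. We then find the exact order of the failure. Put $q=4$ if the algorithm's stabiliser is zero and $q=6$ if it is positive. For strongly convex objectives of H\"older smoothness $s\in[2,q)$ and bounded initial energy, the worst-case limiting energy has order $h^{2(s-1)/(q-s)}$ as the step size $h$ tends to zero, with the dimension and all other parameters fixed. We also find the order of the linear damping needed to remove this floor, and the best rate obtainable by tuning a small constant step to the iteration budget. At $s=q$ the floor disappears. Just below $q$ we give an explicit objective for which, along a sequence of steps tending to zero, almost every initial position and momentum in a fixed ball about the equilibrium fails to converge.
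\end{abstract}

\section{Introduction}

Friction-adaptive optimisers adjust the damping of the momentum in response to the kinetic energy. KFAD~\cite{KLS} uses one friction coefficient and iKFAD~\cite{KRLS} uses one per parameter. Rajpal and Leimkuhler~\cite{RL} compressed the iKFAD friction by the factorisation of Adafactor~\cite{SS}. For a matrix parameter $x\in\R^{m\times n}$, their method R-iKFAD discretises
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot x&=p,&\qquad \dot R&=\mu^{-1}[p]^2\mathbf 1_n-\alpha R,\\
\dot p&=-\nabla f(x)-(\gamma+\xi)\odot p,& \dot C&=\mu^{-1}([p]^2)^\top\mathbf 1_m-\alpha C,
\end{aligned}
\qquad \xi=\frac{RC^\top}{\mathbf 1_m^\top R+\epsilon}.
\end{equation}
The product $\odot$ and the square $[\,\cdot\,]^2$ act entrywise, and $\epsilon\ge0$ is the stabiliser. The recommended setting is $\gamma=0$. In that setting, for strongly convex $C^2$ objectives and zero initial factors, they prove that the energy $\E=f(x)-\min f+\frac12|p|^2$ has order $t^{-1}$ if $\epsilon=0$ and $t^{-1/2}$ if $\epsilon>0$. They leave open the extension to discrete time and stochastic gradients.

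This paper determines how far the result extends to their splitting scheme with exact gradients. Near the minimiser the friction force is cubic in the amplitude of the motion, or quintic when $\epsilon>0$. The rest of the scheme is the symplectic Euler method, which has no damping. Discretisation errors that linear damping would absorb can therefore sustain an oscillation forever.

We show that they do so under the hypotheses of~\cite{RL}, on one objective and for all hyperparameters with $\gamma=0$ and $h\le\sqrt2$. Larger steps diverge on the same objective from distant starting points. We then prove matching upper and lower bounds on the energy that can persist at small steps. In the H\"older scale, small steps guarantee convergence from bounded initial energy exactly when the objective class is at least $C^{3,1}$ if $\epsilon=0$, and at least $C^{5,1}$ if $\epsilon>0$. Thus any positive stabiliser costs two derivatives.

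\section{Methodology: The Discrete Scheme}

\paragraph{Splitting Discretisation.}
We study the BACD scheme of~\cite[Appendix A]{RL}, always with zero initial factors. The factors are then the row and column sums of a nonnegative matrix $Z_k$, which we use only for the analysis. With $Z_0=0$ and entrywise exponentials, the scheme is
\begin{equation}\label{eq:scheme}
\begin{aligned}
v_k&=p_k-h\nabla f(x_k),& x_{k+1}&=x_k+hv_k,\\
w_k&=e^{-h\xi(Z_k)/2}\odot v_k,& Z_{k+1}&=e^{-\alpha h}Z_k+\frac{1-e^{-\alpha h}}{\alpha\mu}[w_k]^2,\\
p_{k+1}&=e^{-\gamma h}e^{-h\xi(Z_{k+1})/2}\odot w_k.
\end{aligned}
\end{equation}
Here $\xi(Z)=(Z\mathbf 1_n)(\mathbf 1_m^\top Z)/(S+\epsilon)$, where $S=\sum_{i,j}Z_{ij}$, and $\xi(0)=0$. We translate $f$ so that its minimum is $f(0)=0$. We write $|\cdot|$ for the Frobenius norm and $\E_k=f(x_k)+\frac12|p_k|^2$.

A scalar example embeds in any matrix size. Apply it to $x_{11}$, add $x_{ij}^2/2$ for each other entry, and start those entries at rest at zero. For $m=n=1$ and $\epsilon=0$ we have $\xi=Z$, so our scalar examples also apply to KFAD and iKFAD with this splitting.

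\paragraph{Smoothness Classes.}
Let $K>1$ and $s\ge2$, and write $s=\ell+\beta$ with $\ell$ an integer and $0<\beta\le1$. The class $\F_s(K)$ consists of the $K^{-1}$-strongly convex $C^\ell$ functions with $K$-Lipschitz gradient such that $\|D^jf\|\le K$ for $2\le j\le\ell$ and $D^\ell f$ is $\beta$-H\"older with constant $K$. Derivatives carry the operator norm. Thus $s=2$ is the usual smooth strongly convex class, and $s=3$ adds a Lipschitz Hessian. Put
\[
\sigma=\begin{cases}1,&\epsilon=0,\\2,&\epsilon>0,\end{cases}
\qquad q=2\sigma+2,\qquad
r_h=\begin{cases}h^{(s-1)/(q-s)},&s<q,\\0,&s=q.\end{cases}
\]
The continuous-time rate of~\cite{RL} is $t^{-1/\sigma}$. We fix a smooth even cutoff $\chi$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. From now on $c$ and $C$ denote positive constants.

\section{Theoretical Results}

We state the results here and prove them in Appendices~\ref{app:upper}--\ref{app:ae}. The first objective satisfies all the hypotheses of the continuous-time theorems in~\cite{RL}, and is fixed before the hyperparameters are chosen.

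\begin{theorem}[One objective for all hyperparameters]\label{thm:one}
Let $K>1$, $m=n=1$ and $\gamma=0$. There is $f\in C^2(\R)$ with $f(0)=f'(0)=0$ and $K^{-1}\le f''\le K$ such that the following holds for all $h,\alpha,\mu>0$ and $\epsilon\ge0$, with $p_0=0$.
\begin{enumerate}
\item[(i)] If $h\le\sqrt2$, every neighbourhood of $0$ contains an open interval of points $x_0$ from which \eqref{eq:scheme} converges to a periodic orbit that avoids $x=0$.
\item[(ii)] If $h>\sqrt2$, then $|x_k|\to\infty$ whenever $|x_0|$ is large enough.
\end{enumerate}
\end{theorem}

The next theorem gives the largest energy that can persist at small steps, and the linear damping required to remove it.

\begin{theorem}[Sharp energy floor and critical damping]\label{thm:floor}
Fix $m,n$, $\alpha,\mu>0$, $\epsilon\ge0$, $K>1$, $\bar\E>0$ and $s\in[2,q]$. There are $h_0,\gamma_0,c,C>0$, depending only on these data, such that the following holds for every $0<h\le h_0$.
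\begin{enumerate}
\item[(i)] If $f\in\F_s(K)$, $\E_0\le\bar\E$ and $0\le\gamma\le\gamma_0$, then
\[
\E_k\le C\min\{\E_0,(1+kh)^{-1/\sigma}\}+Cr_h^2,\qquad k\ge0.
\]
If also $\gamma\ge Cr_h^{2\sigma}$, then $\E_k\le C\E_0e^{-c\gamma kh}$.
\item[(ii)] If $s<q$, there are $f\in\F_s(K)\cap C^\infty$ and a start $(x_0,0)$ with $\E_0\le\bar\E$, both depending on $h$, such that for every $0\le\gamma\le cr_h^{2\sigma}$,
\[
\inf_k\E_k\ge cr_h^2,\qquad \limsup_{k\to\infty}f(x_k)\ge cr_h^2.
\]
\end{enumerate}
\end{theorem}

A smaller step lowers the floor but slows the approach to it. Balancing the two gives the worst-case rate in terms of gradient evaluations.

\begin{corollary}[Step size tuned to the budget]\label{cor:rate}
Fix the data of Theorem~\ref{thm:floor}, let $\gamma=0$, and let $h_0$ be small enough. Up to constant factors independent of $k\ge1$,
\[
\inf_{0<h\le h_0}\ \sup_{f\in\F_s(K),\ \E_0\le\bar\E}\E_k\ \asymp\ k^{-\frac{2(s-1)}{(q-3)s+2}}.
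\]
\end{corollary}

Table~\ref{tab} lists the integer cases. On the usual class $s=2$, both continuous-time exponents are halved.

\begin{table}[h]
\centering
\caption{Worst-case orders for fixed $\alpha,\mu,\epsilon$. For $\epsilon=0$ nothing changes beyond $s=4$.}\label{tab}
\begin{tabular}{ccccccc}
\toprule
&\multicolumn{3}{c}{$\epsilon=0$}&\multicolumn{3}{c}{$\epsilon>0$}\\
$s$&floor&critical $\gamma$&tuned rate&floor&critical $\gamma$&tuned rate\\
\midrule
2&$h$&$h$&$k^{-1/2}$&$h^{1/2}$&$h$&$k^{-1/4}$\\
3&$h^4$&$h^4$&$k^{-4/5}$&$h^{4/3}$&$h^{8/3}$&$k^{-4/11}$\\
4&0&0&$k^{-1}$&$h^3$&$h^6$&$k^{-3/7}$\\
5&&&&$h^8$&$h^{16}$&$k^{-8/17}$\\
6&&&&0&0&$k^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

The preceding examples use specially placed starting points. The last theorem shows that randomising the initial position and momentum need not help.

\begin{theorem}[Failure from almost every nearby start]\label{thm:ae}
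Fix $m,n$, $\alpha,\mu>0$, $\epsilon\ge0$ and $s\in[q-\frac12,q)$, and let $\gamma=0$. Let
\[
f(x)=\sum_{i,j}\Bigl(\tfrac12x_{ij}^2+\kappa\,x_{ij}|x_{ij}|^{s-1}\chi(x_{ij})\Bigr),
\]
where $\kappa>0$ is small enough that $f$ is strongly convex. There are a ball $\mathcal U$ about $(x,p)=(0,0)$ and an integer $N_0$ such that, for every odd $N\ge N_0$ and $h=2\sin(\pi/N)$,
\[
\limsup_{k\to\infty}f(x_k)>0\qquad\text{for Lebesgue-almost every }(x_0,p_0)\in\mathcal U.
\]
\end{theorem}

This objective belongs to $\F_{s'}(K)$ for all $2\le s'\le s$ and a suitable $K$. So the smoothness $s=q$, at which Theorem~\ref{thm:floor} gives convergence for $\gamma=0$, cannot be lowered even if the step restriction may depend on the individual objective.

\subsection{Formal rate calculation}

The following heuristic explains the exponents and is not used in the proofs. An oscillation of amplitude $r$ samples the objective at points about $hr$ apart. A function in $\F_s$ can have features of height $(hr)^s$ on that scale. If the samples lock onto these features, each step can add energy $(hr)^s$. Adaptive friction removes about $hr^q$ per step, and linear damping removes $h\gamma r^2$. The balance $(hr)^s=hr^q$ gives $r=r_h$. Linear damping becomes comparable there when $\gamma=r_h^{q-2}$.

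\subsection{Related Work: Cycles and Modified Energies}

Discrete convergence of KFAD and iKFAD was proved in~\cite{KLS,KRLS} for other splittings, with $\gamma>0$ fixed and the step small.

For the heavy-ball method with constant momentum, cycles on strongly convex functions were constructed in~\cite{LRP,GTD,FHDA}. Our threshold $\gamma\asymp h$ at $s=2$ is the analogue of their cycling conditions. The closest work is that of Liu et al.~\cite{Liu}. For a fixed step and $2<s\le3$, they find the sharp dependence of the heavy-ball attraction radius on the damping. Like them, we modify a quadratic near the points of a sampled sinusoid. Their constants depend on the step, whereas the power of the step is the quantity we seek. Our cycles must also be stable under a state-dependent friction and attract starts at rest. Orvieto~\cite{Orv} obtains heavy-ball rates from modified energies for objectives that are analytic or have a Lipschitz Hessian.

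Our modified energy combines several known ideas. Finite differences along an orbit were used for this purpose by Skeel and Hardy~\cite{SH} and by Gelfreich and Vieiro~\cite{GV}. The summation by parts is a discrete form of the symmetry argument in~\cite{HLW}, and the logarithm of a map on truncated power series is classical~\cite{Tak}. The cross term in our Lyapunov function follows Haraux and Zuazua~\cite{HZ}, and its cubic-norm term is a differential form of the window estimate in~\cite{RL}. Step-size resonances of the kind behind Theorem~\ref{thm:ae} are familiar in molecular dynamics~\cite{Sch}.

\section{Conclusion}

Without linear damping, the R-iKFAD algorithm needs more smoothness than its differential equation. Below $C^{3,1}$, or $C^{5,1}$ with a stabiliser, its worst-case energy stalls at order $h^{2(s-1)/(q-s)}$ for small $h$. These orders concern exact gradients, constant steps and fixed $\alpha,\mu,\epsilon$. The constants are not uniform in $\epsilon$, so with a tiny stabiliser the exponents for $q=6$ may apply only at very small steps. The results make no prediction about typical training runs, and we have not treated stochastic gradients.

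\appendix
\section{Discrete Convergence Analysis}\label{app:upper}

Write $z=(x,p)$ and $\rho^2=|z|^2+S$, and note that $\E\asymp|z|^2$. The frictionless step
\[
\Psi(x,p)=(x+hv,v),\qquad v=p-h\nabla f(x),
\]
is a composition of two shears, so it is invertible and preserves volume. On bounded sets of nonnegative matrices,
\begin{equation}\label{eq:xi}
cZ_{ij}^2S^{\sigma-2}\le\xi_{ij}(Z)\le CS^\sigma,\qquad
|\xi(Z)-\xi(Z')|\le C(S+S')^{\sigma-1}|Z-Z'|,
\end{equation}
with the leftmost expression read as zero at $Z=0$. Indeed, the row and column sums through $(i,j)$ lie between $Z_{ij}$ and $S$, and the partial derivatives of $\xi$ are $O(S^{\sigma-1})$ where $S>0$. Constants in this appendix are uniform over $f\in\F_s(K)$ and small $h,\gamma$.

\subsection{A modified energy at finite smoothness}

\begin{lemma}\label{lem:energy}
Fix a ball about $z=0$ and $\delta>0$. For small $h$ there is a function $V$ with $V(0)=0$ such that, within this ball, $V-\E$ is $Cht$-Lipschitz on $\{|z|\le t\}$ and
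\[
|V(\Psi z)-V(z)|\le h\bigl(\delta|z|^q+C_\delta r_h^{2\sigma}|z|^2\bigr).
\]
\end{lemma}

\begin{proof}
Write $\Psi^lz=(x^l,p^l)$ for $l\in\mathbb Z$. Below we choose real weights $a_l=-a_{-l}$, $|l|\le J$, with $\sum_lla_l=1$ and with $J$ and $\sum_l|a_l|$ uniformly bounded. Define
\[
V=\sum_{l=1}^Ja_l\Bigl(\sum_{j=-l}^{l-1}f(x^j)+\sum_{|j|<l}\ip{p^0}{p^j}-\sum_{j=1}^{l-1}\ip{p^{j-l}}{p^j}\Bigr).
\]
Replacing every $(x^j,p^j)$ by $(x,p)$ turns this into $\sum_{l\ge1}2la_l\E=\E$. Each $\Psi^j-\mathrm{id}$ vanishes at $0$ and is $Ch$-Lipschitz. This gives the Lipschitz bound on $V-\E$.

Under $z\mapsto\Psi z$, the $l$th bracket changes by
\[
f(x^l)-f(x^{-l})+\Bigl\langle p^1-p^0,\sum_{j=1-l}^lp^j\Bigr\rangle.
\]
Since $p^1-p^0=-h\nabla f(x)$ and $hp^j=x^j-x^{j-1}$, we obtain the identity
\[
e:=V(\Psi z)-V(z)=\sum_{|l|\le J}a_lB_f(x^l),\qquad B_f(y)=f(y)-f(x)-\ip{\nabla f(x)}{y-x}.
\]

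\smallskip\emph{The case $s<q$.}
Take an integer $M\ge2$ with $h^M\le hr_h^{2\sigma}$ for all $h\le1$. Use central difference weights with $\sum_la_ll^j=0$ for $2\le j<M$. We claim that
\begin{equation}\label{eq:defect}
|e|\le C(h|z|)^s+Ch^M|z|^2.
\end{equation}
For $s=2$ this follows from $|x^l-x|\le Ch|z|$. For $s>2$, let $T$ be the degree $\ell$ Taylor polynomial of $f$ at $x$. Define
\[
y^0=x,\qquad y^{-1}=x-hp,\qquad y^{l+1}-2y^l+y^{l-1}=-h^2\nabla T(y^l).
\]
The $x^l$ obey the same recurrence with $f$ in place of $T$. Hence $x^l-y^l=O(h^2(h|z|)^{s-1})$ and $B_f(x^l)-B_T(y^l)=O((h|z|)^s)$.

Now $y^l-x$ is a polynomial in $h$. Its coefficients are polynomials in $p$ and the derivatives of $f$ at $x$, and vanish when $p=\nabla f(x)=0$. They are therefore $O(|z|)$. By the recurrence and induction on $j$, the coefficient of $h^j$ is a polynomial in $l$ of degree at most $j$ that vanishes at $l=0$. The polynomial $B_T$ has only terms of degree at least two in $y-x$. So the coefficient of $h^j$ in $B_T(y^l)$ is $O(|z|^2)$, has degree at most $j$ in $l$, and is divisible by $l^2$. The weights annihilate it for $j<M$, which proves \eqref{eq:defect}. The lemma follows because
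\[
Ch^{s-1}|z|^s=Cr_h^{q-s}|z|^s\le\delta|z|^q+C_\delta r_h^{q-2}|z|^2.
\]

\smallskip\emph{The case $s=q$.}
Now let $T$ be the degree $q-1$ Taylor polynomial of $f$ at $0$. Let $\Psi_T$ be its frictionless step and $y^l$ the position component of $\Psi_T^lz$. Let $\mathcal A$ be the finite-dimensional algebra of polynomials in $z$ modulo terms of degree at least $q$. Composition with $\Psi_T$ is an automorphism $U=I+O(h)$ of $\mathcal A$. The automorphisms form a closed matrix group whose Lie algebra consists of the derivations. Hence $D=\log U$ is a derivation for small $h$.

Put $Q=(U-U^{-1})/2$. Then $D=\operatorname{arsinh}Q=Q+Q^3g(Q^2)$, where $g$ is analytic on the unit disc. Replace $g$ by its Hermite interpolant at the eigenvalues of $Q^2$. These are $O(h^2)$, so the interpolant is a real polynomial of bounded degree with bounded coefficients. Expanding in powers of $U$ gives $D=\sum_la_lU^l$. The Laurent polynomial $\sum_la_lu^l$ changes sign under $u\mapsto1/u$ and has derivative $1$ at $u=1$, so these weights are admissible.

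The chain rule for $D$ gives, in $\mathcal A$,
\[
e_T:=\sum_la_lB_T(y^l)=D(T(x))-\ip{\nabla T(x)}{Dx}=0.
\]
Thus the polynomial $e_T$ has no terms of degree below $q$. Its coefficients are $O(h^2)$, because those of $y^l-x$ are $O(h)$. Hence $|e_T|\le Ch^2|z|^q$. Finally $\|D^2(f-T)(y)\|\le C|y|^{q-2}$. This gives $B_{f-T}(x^l)=O(h^2|z|^q)$ and $x^l-y^l=O(h^2|z|^{q-1})$. So $|e|\le Ch^2|z|^q\le\delta h|z|^q$ for small $h$.
\end{proof}

\subsection{Dissipation and the upper bound}

Let $\Omega=\{(z,Z):\E\le8\bar\E,\ Z\ge0,\ S\le16\bar\E/(\alpha\mu)\}$, a compact convex set.

\begin{lemma}\label{lem:lyap}
For small $h$ and $\gamma$ there is a function $W$ on $\Omega$ with $\E/2\le W\le2\E+CS^{\sigma+1}$ such that, whenever two consecutive states lie in $\Omega$,
\begin{equation}\label{eq:rec}
W_{k+1}\le W_k-hW_k\bigl(cW_k^\sigma+c\gamma-Cr_h^{2\sigma}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
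\emph{The vector field.}
Dots denote derivatives along \eqref{eq:ode} with $\dot Z=[p]^2/\mu-\alpha Z$. First let $\gamma=0$, so that $\dot\E=-\mathcal D$ with $\mathcal D=\sum\xi_{ij}p_{ij}^2$. Strong convexity and the boundedness of $\xi$ give
\begin{equation}\label{eq:cross}
\tfrac{d}{dt}\ip xp\le C|p|^2-c\E.
\end{equation}
With $\|\cdot\|_3$ the entrywise $3$-norm, set
\[
G_1=\|Z\|_3^{\sigma+1},\qquad G_2=-S\E^\sigma,\qquad G_3=\ip xp\E^\sigma.
\]
By \eqref{eq:xi} and \eqref{eq:cross}, on $\Omega$ we have
\begin{align*}
\dot G_1&=(\sigma+1)\|Z\|_3^{\sigma-2}\textstyle\sum Z_{ij}^2(p_{ij}^2/\mu-\alpha Z_{ij})\le C\mathcal D-cS^{\sigma+1},\\
\dot G_2&\le-\E^\sigma|p|^2/\mu+\alpha S\E^\sigma+C\mathcal D,\\
\dot G_3&\le C\E^\sigma|p|^2-c\E^{\sigma+1}+C\mathcal D.
\end{align*}
For large $A_2$, Young's inequality gives $\dot G_3+A_2\dot G_2\le-c\E^{\sigma+1}+CS^{\sigma+1}+C\mathcal D$. Choose $A_1$ large, then $\delta_1$ small, and put $G=\delta_1(G_3+A_2G_2+A_1G_1)$. Then
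\[
\dot\E+\dot G\le-c\rho^q,\qquad -\E/8\le G\le\E/8+CS^{\sigma+1}.
\]
For $0<\gamma\le1$, the term $-\gamma p$ adds $-\gamma|p|^2$ to $\dot\E$ and $O(\gamma\rho^q)$ to $\dot G$, and \eqref{eq:cross} still holds. So for a small fixed $\delta_2$ and all small $\gamma\ge0$,
\begin{equation}\label{eq:strict}
\tfrac d{dt}\bigl(\E+G+\delta_2\gamma\ip xp\bigr)\le-c(\rho^q+\gamma|z|^2).
\end{equation}

\smallskip\emph{One step.}
Put $W=V+G+\delta_2\gamma\ip xp$. It has the stated bounds because $|V-\E|\le Ch|z|^2$. Evaluate unindexed quantities at step $k$. From \eqref{eq:scheme} and \eqref{eq:xi},
\begin{gather*}
z_{k+1}=z+h\dot z+O(h^2|z|),\qquad Z_{k+1}=Z+h\dot Z+O(h^2\rho^2),\\
p_{k+1}=v_k-h(\gamma+\xi)\odot p+O\bigl(h^2(\gamma+\rho^{2\sigma})|z|\bigr).
\end{gather*}
The last relation and the Lipschitz bound on $V-\E$ give
\[
V(z_{k+1})-V(\Psi z)=h\dot\E+O\bigl(h^2(\rho^q+\gamma|z|^2)\bigr).
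\]
The function $G$ is $C^{1,1}$, and $|\partial_z^a\partial_Z^bG|\le C\rho^{q-a-2b}$ almost everywhere for $a+b\le2$. Its increment is therefore $h\dot G+O(h^2\rho^q)$. The increment of $\ip xp$ is $h\frac d{dt}\ip xp+O(h^2|z|^2)$. Combining these with \eqref{eq:strict} and Lemma~\ref{lem:energy}, for small $\delta$ and $h$, yields
\[
W_{k+1}-W_k\le-ch(\rho^q+\gamma|z|^2)+Chr_h^{2\sigma}|z|^2.
\]
On $\Omega$ we have $c|z|^2\le W\le C\rho^2$ and $\gamma W\le C(\gamma|z|^2+\rho^q)$. This proves \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}(i)]
For a large constant $C_1$ and small $h$, \eqref{eq:rec} gives two alternatives. If $W_k\ge C_1r_h^2$, then $W_{k+1}\le W_k-chW_k^{\sigma+1}$. Otherwise $W_{k+1}\le2C_1r_h^2\le2\bar\E$.

We check by induction that the state lies in $\Omega$ and $W_k\le2\bar\E$. Initially $W_0\le2\E_0$. If the claim holds at $k$, then $\E_k\le4\bar\E$. For small $h$ this gives $|v_k|^2\le16\bar\E$ and $\E_{k+1}\le8\bar\E$. Also $S_{k+1}\le\max\{S_k,|v_k|^2/(\alpha\mu)\}$. So the next state lies in $\Omega$, and the two alternatives complete the induction.

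In the first alternative $W^{-\sigma}$ increases by at least $ch$. Therefore
\[
W_k\le\max\bigl\{(W_0^{-\sigma}+ckh)^{-1/\sigma},\,2C_1r_h^2\bigr\},
\]
which gives the first bound. If $\gamma$ is at least a large multiple of $r_h^{2\sigma}$, then \eqref{eq:rec} gives $W_{k+1}\le(1-c\gamma h)W_k$, and the second bound follows.
\end{proof}

\section{Attracting Cycles}\label{app:cycles}

In this appendix $m=n=1$. For $r>0$, divide $x$ and $p$ by $r$, divide $Z$ by $r^2/(\alpha\mu)$, and replace $f$ by $\tilde f(x)=r^{-2}f(rx)$. In the rescaled scheme $Z_{k+1}=e^{-\alpha h}Z_k+(1-e^{-\alpha h})w_k^2$, and the friction is
\begin{equation}\label{eq:scale}
\xi=\frac{\lambda Z^\sigma}{1+\tau Z},\qquad
(\lambda,\tau)=\begin{cases}\bigl(r^2/(\alpha\mu),\,0\bigr),&\epsilon=0,\\
\bigl(r^4/(\alpha^2\mu^2\epsilon),\,r^2/(\alpha\mu\epsilon)\bigr),&\epsilon>0.\end{cases}
\end{equation}

\subsection{A trap for one oscillation}

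Let $N\ge31$ be odd, and let $\theta=2\pi j/N\in(0,\pi/2]$ with $j$ coprime to $N$. Let $\omega\in[\frac12,1]$ and $h_*=2\sin(\theta/2)/\omega$, so that $Nh_*\ge4$. Define a complex coordinate $a$ by
\begin{equation}\label{eq:complex}
x=\operatorname{Re}(e^{i\theta/2}a),\qquad p=-\omega\operatorname{Im}a.
\end{equation}
For the objective $\omega^2x^2/2$, the frictionless step of size $h_*$ is $a\mapsto e^{i\theta}a$. Changing $p$ by $\Delta p$ at fixed $x$ changes $a$ by $-ie^{-i\theta/2}\Delta p/(\omega\cos(\theta/2))$. The orbit of $a=1$ starts at rest and is
\[
\bar z_k=(\bar x_k,\bar p_k)=\bigl(\cos(k+\tfrac12)\theta,\,-\omega\sin k\theta\bigr).
\]
It satisfies $|\bar z_k|^2\ge\omega^2(1-\sin(\theta/2))>0.27^2$.

Each $\bar x_k$ is the cosine of a multiple of $\pi/N$. As $N$ is odd, $|\bar x_k|\ge\sin(\pi/2N)\ge1/N$. Let $\mathcal B$ be the set of values $\bar x_k$ in $[-\frac12,\frac12]$. Each of them is at distance at least $2\sin(\frac\pi3-\frac\pi{2N})\sin\frac\pi{2N}\ge1/N$ from every different value of the orbit. Define
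\begin{equation}\label{eq:trap}
\tilde f(x)=\frac{\omega^2x^2}2+\kappa\psi(x),\qquad \psi(x)=\frac12\sum_{b\in\mathcal B}(x-b)^2\chi\bigl(N(x-b)\bigr).
\end{equation}
The summands do not overlap, and $\psi$ vanishes unless $1/(2N)<|x|<1$.

\begin{lemma}[Uniform trapping]\label{lem:trap}
For each $T\ge1$ there is $\delta>0$ with the following property. Suppose that $Nh_*\le T$, $\alpha\in[1/T,T]$, $\lambda>0$, and
\[
0<\kappa\le\delta,\qquad0\le\tau\le\delta,\qquad0\le\gamma\le\delta\lambda,\qquad\lambda+|h/h_*-1|\le\delta\kappa/N.
\]
If $|z_0-\bar z_0|\le\delta/N$, then the rescaled scheme for \eqref{eq:trap} satisfies $|z_k-\bar z_k|\le1/(4N)$ for all $k$ and converges to an $N$-periodic orbit.
\end{lemma}

\begin{proof}
All constants depend only on $T$. Put $c_k=1$ if $\bar x_k\in\mathcal B$ and $c_k=0$ otherwise. For $|x-\bar x_k|\le1/(4N)$,
\[
\tilde f'(x)=\omega^2x+\kappa c_k(x-\bar x_k).
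\]
We study the auxiliary scheme that uses this affine expression at step $k$ for all $x$. Once the claimed bound holds for that scheme, it coincides with the true one.

\smallskip\emph{The period map.}
Write $y=z-\bar z_0$, $u=h/h_*-1$ and $g=\gamma/\lambda$, and regard $(\kappa,\lambda,\tau,g,u)$ as independent small parameters. Each step is the identity plus $h_*$ times a smooth map whose derivatives in the state and parameters are uniformly bounded on bounded sets. Friction only shrinks $p$, so $|y|\le1$ gives a uniform bound $w_k^2\le Z_{\max}$ during a period. Since $Nh_*\le T$, the discrete Gronwall inequality bounds the derivatives of each fixed order of the $N$-step map on $\{|y|\le1\}\times[0,Z_{\max}]$. Write this map as
\begin{equation}\label{eq:period}
y'=b+My+\lambda F(y,Z),\qquad Z'=G(y,Z)\in[0,Z_{\max}],
\end{equation}
where $b+My$ is the map at $\lambda=0$. Then $F$ and $G$ have uniformly bounded derivatives, and
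\[
\det M=1,\qquad b=O(|u|),\qquad M=I+\kappa J+O(\kappa^2+|u|),\qquad\partial_ZG=e^{-\alpha Nh}+O(\lambda).
\]
Here $J=\partial_\kappa M$ at $\kappa=u=0$. For small $\delta$ we have $|\partial_ZG|\le1-c$. Let $\hat Z(y)$ be the fixed point of $G(y,\cdot)$, and put $\hat F(y)=F(y,\hat Z(y))$. Both have uniformly bounded derivatives in $y$ and the parameters.

\smallskip\emph{The bumps produce a rotation.}
Let $A$ be the matrix of the unperturbed step, $l_k=(A^k)^\top e_1$, and $\mathbb J$ the quarter turn with $\mathbb Je_1=e_2$. Since $A^N=I$ and $\det A=1$,
\[
J=-h_*\sum_{k=0}^{N-1}c_kA^{-k}e_2l_k^\top=-\mathbb J\sum_{k=0}^{N-1}h_*c_kl_kl_k^\top.
\]
Thus $\operatorname{tr}J=0$. By \eqref{eq:complex}, $|\det(l_k,l_{k'})|=|\sin(k-k')\theta|/(\omega\cos(\theta/2))$. The phases $(k+\frac12)\theta$ are $N$ equally spaced points on the circle. Each of the arcs $[\frac\pi3,\frac{4\pi}9]$ and $[\frac{5\pi}9,\frac{2\pi}3]$ contains at least $N/36$ of them, all with $c_k=1$. The Cauchy--Binet formula gives
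\begin{equation}\label{eq:detJ}
\det J\ge h_*^2(N/36)^2\sin^2(\pi/9)\ge c.
\end{equation}

\smallskip\emph{The friction contracts area.}
We compute $\hat F$ in the coordinate $a$ when all five parameters vanish. Write $ae^{ik\theta}=|a|e^{i\phi_k}$. The periodic value of $Z_k$ is a weighted average of past values of $p^2$, so
\[
Z_k=\tfrac12\omega^2|a|^2\bigl(1-\varrho\cos(2\phi_k-\phi_*)\bigr)
\]
for constants $\varrho\in[0,1]$ and $\phi_*$. The same formula with another $\phi_*$ gives $Z_{k-1}$. To first order in $\lambda$, friction changes $p_k$ by $-\lambda h_*p_k(Z_{k-1}^\sigma+Z_k^\sigma)/2$. Hence
\[
\hat F(a)=-\frac{h_*a}{\cos(\theta/2)}\sum_{k=1}^Nie^{-i(\phi_k+\theta/2)}\sin\phi_k\,\frac{Z_{k-1}^\sigma+Z_k^\sigma}2.
\]
The summand is a trigonometric polynomial in $\phi_k$ of degree at most $q<N$, so the sum is $N$ times its mean. It follows that $\hat F(a)=-\Lambda|a|^{2\sigma}a$ for a complex constant $\Lambda$.

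The real part of $ie^{-i(\phi+\theta/2)}\sin\phi$ is $\frac12(\cos\frac\theta2-\cos(2\phi+\frac\theta2))$. The mean of its product with $(1-\varrho\cos(2\phi-\phi_*))^\sigma$ is at least
\[
\tfrac12\bigl(\cos\tfrac\theta2-\tfrac\varrho2\bigr)\quad(\sigma=1),\qquad
\tfrac12\bigl((1+\tfrac{\varrho^2}2)\cos\tfrac\theta2-\varrho\bigr)\quad(\sigma=2).
\]
Both are at least $\frac12(\frac1{\sqrt2}-\frac23)>0$, since $\varrho\le\frac23(1+\varrho^2/2)$. So $\operatorname{Re}\Lambda\ge c$. At $a=1$, that is at $y=0$, we get $\operatorname{tr}D\hat F=-q\operatorname{Re}\Lambda$. By the uniform derivative bounds,
\begin{equation}\label{eq:trace}
\operatorname{tr}D\hat F(y)\le-c
\end{equation}
whenever $y$ and the five parameters are small.

\smallskip\emph{An attracting fixed point.}
We have $(M-I)/\kappa=J+O(\delta)$. By \eqref{eq:detJ}, the map $y\mapsto-(M-I)^{-1}(b+\lambda\hat F(y))$ is a contraction of the unit disc. Its fixed point satisfies $|y_*|\le C(|u|+\lambda)/\kappa\le C\delta/N$.

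Let $M_*=M+\lambda D\hat F(y_*)$. From $\det M=1$ and \eqref{eq:trace},
\[
\det M_*=1+\lambda\operatorname{tr}D\hat F(y_*)+O(\lambda\kappa)\le1-c\lambda.
\]
Also $(M_*-I)/\kappa=J+O(\delta)$ is bounded and has discriminant at most $-c$. A uniformly well-conditioned real change of basis therefore makes $M_*$ a multiple of a rotation. In the corresponding norm, $\|M_*d\|=(\det M_*)^{1/2}\|d\|$.

Put $d=y-y_*$ and $\zeta=Z-\hat Z(y)$. Equation \eqref{eq:period} gives $d'=M_*d+O(\lambda|d|^2+\lambda|\zeta|)$ and $|\zeta'|\le(1-c)|\zeta|+C|d'-d|$. Thus, with new constants,
\[
\|d'\|\le(1-c\lambda)\|d\|+C\lambda(\|d\|^2+|\zeta|),\qquad|\zeta'|\le(1-c)|\zeta|+C\kappa\|d\|.
\]
Fix a large constant $A_0$ and let $L=\|d\|+A_0\lambda|\zeta|$. Initially $L\le C\delta/N$. For small $\delta$, the last two inequalities give $L'\le(1-c\lambda/2)L$ as long as this bound holds. So the bound persists and $L\to0$. Within each period, Gronwall's inequality gives $|z_k-\bar z_k|\le C(|y|+|u|+\lambda)\le C\delta/N$. This is at most $1/(4N)$ for small $\delta$.
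\end{proof}

A trapped orbit satisfies $|z_k|\ge\frac14$, $x_{kN}\ge\frac12$ and $1/(2N)<|x_k|<2$. Only the values of $\tilde f$ in this last range affect it.

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:floor}(ii)]
Let $N\ge3$ be the least odd integer with $2\sin(\pi/N)\le h$. Put $\theta=2\pi/N$ and $\omega=2\sin(\pi/N)/h$, so that $h_*=h$. For small $h$ we have $N\ge31$, $Nh\le7$ and $\omega=1-O(h)$. Take $\delta$ from Lemma~\ref{lem:trap} with $T=\max\{7,\alpha,1/\alpha\}$, and set
\[
r=c_1r_h,\qquad\kappa=c_0(r/N)^{s-2},\qquad f(x)=r^2\tilde f(x/r).
\]
Then $f-\omega^2x^2/2$ is a sum of non-overlapping copies of one smooth bump, scaled by $r/N$ in width and by $c_0(r/N)^s$ in height. Its derivative of order $j\le\ell+1$ is $O(c_0(r/N)^{s-j})$. Interpolating between $j=\ell$ and $j=\ell+1$ bounds the required H\"older constant by $Cc_0$. So $f\in\F_s(K)$ for a small fixed $c_0\le\delta$ and small $h$.

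By \eqref{eq:scale}, $\lambda$ is a constant multiple of $r^{q-2}$ and $\tau=O(r^2)$. Moreover
\[
\lambda N/\kappa\le Cc_0^{-1}r^{q-s}N^{s-1}=Cc_0^{-1}c_1^{q-s}(Nh)^{s-1}\le\delta
\]
for a small fixed $c_1$. The lemma therefore applies to the start $(r\cos(\theta/2),0)$ for all $\gamma\le\delta\lambda$, and $\delta\lambda\asymp r_h^{2\sigma}$. In the original variables $\E_0\le Cr^2\le\bar\E$, $|z_k|\ge r/4$ and $x_{kN}\ge r/2$. Embedding this example in $\R^{m\times n}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Fix a small $\eta>0$. For each integer $i\ge2$ and each $h_*\in[1/i,\sqrt2]$, choose an admissible $\theta=2\pi j/N$ with
\[
\omega=2\sin(\theta/2)/h_*\in[1-\eta/i,1].
\]
This is possible because fractions with large prime denominator are dense. Take $\delta$ from Lemma~\ref{lem:trap} with $T=\max\{i,Nh_*\}$, and put $\kappa=\min\{\delta,\eta/i\}$. For all sufficiently small $r$, \eqref{eq:scale} shows that the lemma applies simultaneously to all parameters with
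\[
|h/h_*-1|<\frac{\delta\kappa}{2N},\qquad\alpha\in[1/i,i],\qquad\mu\ge1/i,\qquad\epsilon\in\{0\}\cup[1/i,\infty).
\]
For each $i$, finitely many of these intervals of $h$ cover $[1/i,\sqrt2]$. List the selected traps in a sequence indexed by $\nu$, in order of increasing $i$. Using the data of trap $\nu$, define
\[
g_\nu(x)=\tfrac12(\omega^2-1)x^2\chi(x/8)\bigl(1-\chi(Nx)\bigr)+\kappa\psi(x).
\]
This function is supported in $1/(4N)\le|x|\le4$ and satisfies $|g_\nu''|\le C\eta/i$ with an absolute constant $C$. Also $x^2/2+g_\nu=\tilde f$ on $1/(2N)\le|x|\le2$.

Choose admissible scales with $r_1\le\frac14$ and $4r_{\nu+1}<r_\nu/(4N_\nu)$, and put
\[
f(x)=\tfrac12x^2+\sum_\nu r_\nu^2g_\nu(x/r_\nu).
\]
The supports are disjoint and shrink to $0$, and the second derivatives of the summands tend uniformly to zero. So $f\in C^2$, $f(0)=f'(0)=0$ and $|f''-1|\le C\eta$. For small $\eta$ this gives the required bounds on $f''$. Every parameter choice with $h\le\sqrt2$ is covered for all large $i$, hence by traps at arbitrarily small scales. Lemma~\ref{lem:trap} proves (i).

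For (ii), note that $Z_{k+1}\ge bw_k^2$ with $b=(1-e^{-\alpha h})/(\alpha\mu)$, and that $\xi(Z)=Z^2/(Z+\epsilon)$ is increasing. Hence
\[
|p_{k+1}|\le P:=\sup_w|w|e^{-h\xi(bw^2)/2}<\infty.
\]
Since $f'(x)=x$ for $|x|\ge1$, we have $|x_{k+1}|\ge(h^2-1)|x_k|-hP$ there. The orbit diverges if $|x_0|>\max\{1,hP/(h^2-2)\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We first bound the decay from below for $f(x)=x^2/2$, by comparing the factors with the energy as in~\cite{RL}. We use the original variables. The form $I=x^2+p^2-hxp$ is invariant under $\Psi$ and comparable to $\E$. Start at $(x_0,0)$, with $x_0>0$ small and independent of $h$. Theorem~\ref{thm:floor}(i) with $s=q$ gives $I_k\le Cx_0^2$. For small $h$, \eqref{eq:scheme} gives
\[
Z_{k+1}\le(1-\alpha h/2)Z_k+C_2hI_k,\qquad I_{k+1}\ge\bigl(1-Ch(Z_k+I_k)^\sigma\bigr)I_k.
\]
Put $A=4C_2/\alpha$. If $Z_k\le AI_k$ and $x_0$ is small enough, then $Z_{k+1}\le A(1-\alpha h/4)I_k\le AI_{k+1}$. So $Z_k\le AI_k$ for all $k$. It follows that $I^{-\sigma}$ increases by at most $Ch$ per step, and $\E_k\ge c(1+kh)^{-1/\sigma}$.

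Together with Theorem~\ref{thm:floor}, this shows that $\sup\E_k\asymp(1+kh)^{-1/\sigma}+r_h^2$, uniformly in $k$ and $h\le h_0$. The first term decreases in $h$ and the second is nondecreasing. The choice $h=h_0k^{-(q-s)/((q-3)s+2)}$ minimises the sum up to a constant and gives the stated order.
\end{proof}

\section{Failure from Almost Every Nearby Start}\label{app:ae}

The proof of Theorem~\ref{thm:ae} has two parts. At a resonant step, any convergent orbit converges so fast that its total friction is finite. Such orbits contract volume by only a bounded factor, so they form a null set.

Let $h=2\sin(\pi/N)$ and $\theta=2\pi/N$, with $N$ odd and large. Then $6\le Nh\le2\pi$. In this appendix $(z^{(k)},Z^{(k)})$ is the state after $kN$ steps, and $\rho_k$ is its value of $\rho$.

\begin{lemma}[Finite total friction]\label{lem:sum}
In the setting of Theorem~\ref{thm:ae}, if $N$ is odd and large enough, every orbit with $z_k\to0$ satisfies $\sum_k\rho_k^{2\sigma}<\infty$.
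\end{lemma}

\begin{proof}
Put $g(x)=x|x|^{s-1}$, $\nu=q-s>0$ and
\[
A(\phi)=\sum_{k=0}^{N-1}g(\cos(\phi+k\theta)),
\]
which is a $C^3$ function. We first show that
\begin{equation}\label{eq:pos}
\nu A'^2-sAA''>0\quad\text{everywhere}.
\end{equation}
Only odd frequencies occur in the cosine series of $g(\cos\phi)$. For odd $l$, the classical beta integral gives the coefficient
\[
b_l=\frac2\pi\int_{-\pi/2}^{\pi/2}\cos^st\,\cos lt\,dt=\frac{\Gamma(s+1)}{2^{s-1}\Gamma(1+\frac{s+l}2)\Gamma(1+\frac{s-l}2)}.
\]
Since $s$ is not an integer, the reflection and Stirling formulas give $|b_l|\sim c\,l^{-s-1}$. Also, as $s\ge7/2$,
\[
\sum_{j=3,5,\dots}j^{2-s}<\tfrac12\int_1^\infty t^{-3/2}\,dt=1.
\]
So $\sum_{j=3,5,\dots}j^3|b_{jN}|<|b_N|$ for large odd $N$. Now $A(\phi)=N\sum_{j\text{ odd}}b_{jN}\cos jN\phi$. For odd $j$ we have $|\cos jt|\le j|\cos t|$ and $|\sin jt|\le j|\sin t|$. Hence $A$ and $-A''$ both have the sign of $b_N\cos N\phi$, and $A'$ vanishes only where $\sin N\phi=0$. This proves \eqref{eq:pos}.

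For the rest of this proof constants may depend on $N$. For one matrix entry, take the coordinate \eqref{eq:complex} with $\omega=1$ and multiply it by $e^{i\theta/2}$, so that $x=\operatorname{Re}a$. Put $H(a)=|a|^sA(\arg a)$. Its gradient, as a complex number, is $\nabla H=\sum_ke^{-ik\theta}g'(\operatorname{Re}(ae^{ik\theta}))$. When $\rho$ is small, summing the $N$ nonlinear kicks shows that one period changes $a$ by
\[
\Delta a=ic_N\nabla H(a)+O\bigl(|a|^{2s-3}+|a|\rho^{2\sigma}\bigr),\qquad c_N=\frac{h\kappa}{\cos(\theta/2)}.
\]
The second error term bounds the friction, which acts entrywise. It also absorbs the first, because $2s-4\ge2\sigma$.

Let $L(a)=-|a|^\nu A'(\arg a)$ and $L(0)=0$. Since $|\Delta a|\le|a|/2$, Taylor's formula gives
\[
\Delta L=c_N|a|^{2\sigma}(\nu A'^2-sAA'')+O(|a|^\nu\rho^{2\sigma}).
\]
This also holds at $a=0$, where the entry stays at zero. Let $\mathcal L_k$ be the sum of $L$ over the entries of $z^{(k)}$. Along a convergent orbit $\rho_k\to0$ and $\mathcal L_k\to0$. By \eqref{eq:pos}, for large $k$,
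\begin{equation}\label{eq:mono}
\mathcal L_{k+1}-\mathcal L_k\ge c|z^{(k)}|^{2\sigma}-C|z^{(k)}|^\nu\rho_k^{2\sigma}.
\end{equation}
We also have $S^{(k+1)}\le e^{-6\alpha}S^{(k)}+C|z^{(k)}|^2$. For large $k_0$ and all $k_1\ge k_0$, Young's convolution inequality gives
\[
\sum_{k=k_0}^{k_1}\rho_k^{2\sigma}\le C\Bigl(1+\sum_{k=k_0}^{k_1}|z^{(k)}|^{2\sigma}\Bigr).
\]
Sum \eqref{eq:mono} over the same range. For large $k_0$ the factor $|z^{(k)}|^\nu$ is small enough to absorb the negative term. Thus $\sum|z^{(k)}|^{2\sigma}<\infty$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
Constants are now independent of $N$. Fix a small $\delta>0$. By Theorem~\ref{thm:floor}(i) and the bound $S_k\le\sup_j|v_j|^2/(\alpha\mu)$, there is a ball $\mathcal U$ such that all orbits starting in $\mathcal U$ stay in $\{\rho\le\delta\}$ when $N$ is large.

\smallskip\emph{The period map.}
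Let $(z,Z)\mapsto(z',Z')$ be the $N$-step map. It is Lipschitz on $\{\rho\le\delta\}$ and $C^1$ where $S>0$. The linear frictionless step has uniformly bounded powers, and its $N$th power is $I$. In one step, the nonlinear force adds $O(h\rho)$ to the derivative of $z$ with respect to $z$, and friction adds $O(h\rho^{2\sigma})$. The derivative of $z$ with respect to $Z$ is $O(h\rho^{2\sigma-1})$. The derivatives of $Z$ with respect to $z$ and $Z$ are $O(h\rho)$ and $e^{-\alpha h}I+O(h\rho^2)$. Since $f\in C^3$, Gronwall's inequality gives
\begin{equation}\label{eq:blocks}
\begin{aligned}
\partial_zz'&=D\Psi^N(z)+O(\rho^{2\sigma})=I+O(\rho),&\quad\partial_Zz'&=O(\rho^{2\sigma-1}),\\
\partial_zZ'&=O(\rho),&\partial_ZZ'&=e^{-\alpha Nh}I+O(\rho^2).
\end{aligned}
\end{equation}

\smallskip\emph{Injectivity.}
Suppose that two states in the convex set $\{\rho\le\delta\}$ satisfy $|\Delta Z|\le|\Delta z|$. For small $\delta$, \eqref{eq:blocks} gives
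\[
|\Delta z'|\ge(1-C\delta)|\Delta z|,\qquad|\Delta Z'|\le(e^{-6\alpha}+C\delta)|\Delta z|\le|\Delta z'|.
\]
All orbits start with $Z=0$. By induction, $z_0\mapsto z^{(k)}$ is injective on $\mathcal U$ for every $k$.

\smallskip\emph{Volume.}
Discard the null set where $v_0=0$. Elsewhere $S>0$ from the first step on, and $z_0\mapsto z^{(k)}$ is $C^1$. Let $Y_k$ be its derivative and put $\Theta_k=(\partial Z^{(k)}/\partial z_0)Y_k^{-1}$. Then $\Theta_0=0$ and $\|\Theta_k\|\le1$. From \eqref{eq:blocks} and $\det D\Psi^N=1$,
\[
\|\Theta_{k+1}\|\le e^{-3\alpha}\|\Theta_k\|+C\rho_k,\qquad
\frac{\det Y_{k+1}}{\det Y_k}=1+O\bigl(\rho_k^{2\sigma}+\rho_k^{2\sigma-1}\|\Theta_k\|\bigr)\ge\tfrac12.
\]
Along a convergent orbit, $\sum\rho_k^{2\sigma}<\infty$ by Lemma~\ref{lem:sum}. The first inequality then gives $\sum\|\Theta_k\|^{2\sigma}<\infty$. By H\"older's inequality the errors in the second relation are summable, so $\inf_k\det Y_k>0$.

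Suppose that the convergent starts in $\mathcal U$ have positive measure. By Egorov's theorem they contain a measurable set $\mathcal S$ of positive measure on which $z^{(k)}\to0$ uniformly and $\det Y_k\ge c_*>0$ for all $k$. By injectivity and the change of variables formula, the image of $\mathcal S$ under $z_0\mapsto z^{(k)}$ has measure at least $c_*|\mathcal S|$. These images shrink to a point, which is a contradiction.

Thus $z_k\not\to0$ for almost every start in $\mathcal U$. Finally, $f(x_k)\to0$ would imply $x_k\to0$, and then $|p_{k+1}|\le|x_{k+1}-x_k|/h\to0$. So $\limsup f(x_k)>0$ for these starts.
\end{proof}

\end{document}
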